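# A Sharp Transformational Characterization of Markov Equivalence for Directed Acyclic Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Spirtes (2005) proved that two Markov equivalent directed maximal ancestral graphs are connected by single mark changes that preserve equivalence. They conjectured that $d$ changes suffice when the graphs differ in $d$ marks.

We strengthen their theorem and determine how far the conjecture is from the truth. There is always a transformation that changes every differing mark exactly once, changes no edge more than twice, and disturbs a shared edge only if it is bi-directed and both of its endpoints lie on differing edges. Hence $\min\{(\omega-1)d,\ d+d^2/2,\ 2m\}$ changes suffice, where $\omega$ is the size of a largest clique and $m$ is the number of edges. The factor $\omega-1$ is best possible for every $\omega\ge2$, and the quadratic term is of the right order. In particular, the conjecture is false. Finding a shortest transformation is NP-hard, even when $\omega=3$.

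## 1 INTRODUCTION

Chickering (1995) showed that Markov equivalent directed acyclic graphs (DAGs) are connected by equivalence-preserving edge reversals. His transformation wastes nothing: it reverses each differing edge once and touches no other edge.

When some variables are latent, the observable independence structure of a DAG is described by a directed maximal ancestral graph, or DMAG (Richardson and Spirtes 2002). Zhang and Spirtes (2005) extended the connectivity theorem to DMAGs, with single mark changes in place of reversals. Their route passes through graphs in which all bi-directed edges are invariant, so it can be long even when its two ends are almost identical. They conjectured that such detours can always be avoided. Tian (2005) made the weaker conjecture that some differing edge can always be changed without leaving the equivalence class.

Later work has discussed the theorem in connection with enumeration (Wienöbst et al. 2023) and has used mark changes to study background knowledge (Wang and Zhou 2026). We know of no published resolution of either conjecture, and of no bound on the length of a shortest transformation in terms of the number of differences alone.

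This paper gives a transformation, passing through DMAGs only, whose detours are confined to a small and explicit set of edges. We then exhibit a family of examples on which this transformation, with a suitable vertex order, is a shortest one. The examples refute both conjectures and show that our bounds are sharp.

Definitions occupy the rest of this section. Section 2 contains the characterization and the matching lower bounds. Section 3 discusses what remains open.

### 1.1 DIRECTED ANCESTRAL GRAPHS

Our graphs have at most one edge between two vertices, either directed ($\to$) or bi-directed ($\leftrightarrow$). Each end of an edge carries a **mark**, which is an arrowhead or a tail. We write $[A,B]$ for the mark **at $A$** on the edge between $A$ and $B$. Thus $[A,B]$ is a tail exactly when $A\to B$. The notation $A\mathbin{*\!\!\to}B$ means $A\to B$ or $A\leftrightarrow B$. Vertices joined by a bi-directed edge are **spouses**. Every vertex counts as its own ancestor and descendant.

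**Definition 1 (ancestral).** *A graph is **ancestral** if, whenever $A$ is an ancestor of an adjacent vertex $B$, the edge between them is $A\to B$.*

Such a graph has no directed cycle. It therefore has a **topological order**, a linear order in which $A\to B$ implies $A<B$. We call $A\to B$ a **lone edge** if it is the only directed path from $A$ to $B$.

An interior vertex of a path is a **collider** if both of its marks on the path are arrowheads. On a **collider path** all interior vertices are colliders; a single edge qualifies. Collider walks are defined likewise. Cutting out repetitions turns a collider walk between distinct vertices into a collider path.

**Definition 2 (m-separation).** *A path between $A$ and $B$ is **active** given a set $\mathbf Z$ containing neither of them if its non-colliders lie outside $\mathbf Z$ and each of its colliders has a descendant in $\mathbf Z$. If no such path exists, $\mathbf Z$ **m-separates** $A$ and $B$.*

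**Definition 3 (DMAG).** *A **DMAG** is an ancestral graph in which every non-adjacent pair is m-separated by some set.*

**Proposition 1** (Richardson and Spirtes 2002). *Non-adjacent vertices $A,B$ of a DMAG are m-separated by the set of all other vertices that are ancestors of $A$ or of $B$. An ancestral graph is a DMAG if and only if no non-adjacent pair is joined by a collider path whose interior lies in this set.*

### 1.2 MARKOV EQUIVALENCE

DMAGs on the same vertices are **Markov equivalent** if they have the same m-separations. A three-vertex path is **unshielded** if its endpoints are not adjacent. A path $\langle Y,Q_1,\dots,Q_r,A,B\rangle$ with $r\ge1$ is **discriminating** for $A$ if $Y$ is not adjacent to $B$ and every $Q_i$ is a collider on the path and a parent of $B$.

**Proposition 2** (Spirtes and Richardson 1996). *Two DMAGs are Markov equivalent if and only if they agree on adjacencies, on unshielded colliders, and on the collider status of $A$ on each path that is discriminating for $A$ in both.*

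Write $\mathcal H[\mathbf S]$ for the subgraph of $\mathcal H$ induced by $\mathbf S$. By Propositions 1 and 2, if $\mathcal H$ and $\mathcal K$ are equivalent DMAGs, so are $\mathcal H[\mathbf S]$ and $\mathcal K[\mathbf S]$. Given all vertices other than its endpoints, a path is active exactly when it is a collider path. Hence:

**(P1)** Two vertices are joined by a collider path in $\mathcal H[\mathbf S]$ if and only if they are joined by one in $\mathcal K[\mathbf S]$.

A change of one mark is **legitimate** if it turns a DMAG into a Markov equivalent DMAG. A **transformation** is a sequence of legitimate changes. For an equivalent pair $\mathcal G,\mathcal G'$ we use the following notation:

- $d$ is the number of marks on which they differ;
- $\delta$ is the length of a shortest transformation between them;
- $m$ is the number of edges of either graph;
- $\omega$ is the largest size of a set of pairwise adjacent vertices.

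Clearly $\delta\ge d$. The conjecture of Zhang and Spirtes is that $\delta=d$.

## 2 SHORT TRANSFORMATIONS BETWEEN EQUIVALENT DMAGS

Section 2.1 collects facts about ancestors within an equivalence class, and section 2.2 describes what can obstruct a mark change. The characterization is proved in section 2.3 and its sharpness in section 2.4.

### 2.1 POSSIBLE PARENTS

Fix an equivalence class of DMAGs, whose elements we call **members**. A mark is **invariant** if it is the same in all members. Write $A\rightsquigarrow B$ if some member contains $A\to B$. The edge between $A$ and $B$ is **reversible** if $A\rightsquigarrow B$ and $B\rightsquigarrow A$. Since all members have the same unshielded colliders, we have:

**(P2)** If $A\rightsquigarrow B$, and some member has arrowheads at both $[A,B]$ and $[A,C]$ with $C\ne B$, then $B$ and $C$ are adjacent.

The next proposition is Lemma 7.5 of Maathuis and Colombo (2015), written in our notation. In theirs, a partial ancestral graph cannot contain both a possibly directed path from $A$ to $B$ and an edge $B\mathbin{*\!\!\to}A$.

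**Proposition 3.** *If $A\rightsquigarrow\cdots\rightsquigarrow B$ and $A$ is adjacent to $B$, then $A\rightsquigarrow B$.*

We also need two elementary observations. The idea behind the second is familiar from work on local background knowledge (e.g., Wang et al. 2023).

**Lemma 1.** *Let $\mathcal H$ and $\mathcal K$ be ancestral graphs with the same adjacencies. Suppose $A$ is an ancestor of $B$ in $\mathcal H$ but not in $\mathcal K$.*

*(i) Any longest directed path from $A$ to $B$ in $\mathcal H$ contains a lone edge $C\to D$ of $\mathcal H$ that is not in $\mathcal K$, such that $C$ is a descendant of $A$ in $\mathcal K$.*

*(ii) If $\mathcal H$ and $\mathcal K$ are members, some child of $A$ in $\mathcal H$ is not a child of $A$ in $\mathcal K$.*

**Proof:** (i) Every edge of a longest path is lone. Take the first edge that is not in $\mathcal K$.

(ii) On a shortest directed path from $A$ to $B$ in $\mathcal H$, all consecutive triples are unshielded non-colliders. They are non-colliders in $\mathcal K$ too. So if the first edge were in $\mathcal K$, all the others would be. $\square$

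### 2.2 OBSTRUCTIONS TO A MARK CHANGE

Part (a) below is from Lemma 1 of Zhang and Spirtes (2005). Part (b) is from Theorem 3 of Tian (2005).

**Proposition 4.** *Let $A$ and $B$ be adjacent in a DMAG. Suppose that*

- *every parent of $A$ is a parent of $B$;*
- *every spouse of $A$ other than $B$ is a parent or a spouse of $B$;*
- *there is no discriminating path $\langle Y,\dots,A,B\rangle$ for $A$.*

*(a) If $A\to B$ is a lone edge, changing it to $A\leftrightarrow B$ is legitimate.*

*(b) If the edge is $A\leftrightarrow B$, changing it to $A\to B$ is legitimate.*

One configuration accounts for every failure of these conditions at a lone edge.

**Definition 4 (barrier).** *A **barrier** for an edge $A\to B$ is a path*
$$Y\mathbin{*\!\!\to}Q_1\leftrightarrow\cdots\leftrightarrow Q_r=A,\qquad r\ge1,$$
*in which every $Q_i$ is a parent of $B$, and $Y$ is neither equal nor adjacent to $B$.*

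**Lemma 2.** *If a lone edge $A\to B$ of a DMAG has no barrier, changing it to $A\leftrightarrow B$ is legitimate.*

**Proof:** Every parent or spouse $Y$ of $A$ is adjacent to $B$, for otherwise $Y\mathbin{*\!\!\to}A$ is a barrier. The edge is not $B\to Y$, because $A$ is not an ancestor of $Y$. If $Y\to A$, then $Y\to B$ by Definition 1.

Suppose $\langle Y,Q_1,\dots,Q_r,A,B\rangle$ is discriminating for $A$. Since $Q_r\to B$ and $A\to B$ is lone, we cannot have $A\to Q_r$. As $Q_r$ is a collider, $Q_r\leftrightarrow A$, and the part of the path from $Y$ to $A$ is a barrier. So there is no such path, and Proposition 4(a) applies. $\square$

Part (i) of the next lemma is our main tool. It shows that a barrier in one member forces a particular directed edge in every member that has the obstructed arrowhead. Part (ii) is a form of the known invariance of discriminated colliders (see Venkateswaran and Perković 2024, Theorem 2).

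**Lemma 3.** *Let $Y\mathbin{*\!\!\to}Q_1\leftrightarrow\cdots\leftrightarrow Q_r=A$ be a barrier for $A\to B$ in a member $\mathcal H$.*

*(i) In every member $\mathcal K$ in which $[A,B]$ is an arrowhead, $A$ is an ancestor of $Y$, and $Q_1\to Y$.*

*(ii) There is no vertex $X$ with $A\leftrightarrow X\leftrightarrow B$ in $\mathcal H$ and $X\rightsquigarrow B$.*

**Proof:** Put $\mathbf Q=\{Q_1,\dots,Q_r\}$. Every set that m-separates $Y$ and $B$ contains $\mathbf Q$. Indeed, if $Q_i$ were the first vertex omitted, $\langle Y,Q_1,\dots,Q_i,B\rangle$ would be active in $\mathcal H$. Since a separating set exists, it follows that no member has a collider path between $Y$ and $B$ with interior in $\mathbf Q$.

(i) By Proposition 1, $A$ is an ancestor of $Y$ or of $B$ in $\mathcal K$. The arrowhead $[A,B]$ excludes $B$.

Suppose $[Q_1,Y]$ is an arrowhead in $\mathcal K$. In $\mathcal K[\mathbf Q]$, choose a childless descendant $S$ of $Q_1$ and a childless descendant $T$ of $A$. In $\mathcal K$, the vertex $S$ is not a parent of $Y$ and $T$ is not a parent of $B$, because of the arrowheads $[Q_1,Y]$ and $[A,B]$. We obtain three paths in $\mathcal K$.

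- The barrier joins $Y$ to $S$ by a collider path in $\mathcal H[\mathbf Q\cup\{Y\}]$. By (P1) there is such a path in $\mathcal K[\mathbf Q\cup\{Y\}]$. It has an arrowhead at $S$, since $S$ is childless in this subgraph.
- If $S\ne T$, (P1) likewise gives a collider path between $S$ and $T$ in $\mathcal K[\mathbf Q]$. It has arrowheads at both ends.
- The edge between $T$ and $B$ has an arrowhead at $T$.

Together they form a collider walk between $Y$ and $B$ with interior in $\mathbf Q$, a contradiction.

(ii) Suppose $X$ exists. It is a spouse of $B$ in $\mathcal H$, so it is not on the barrier. Apply Proposition 1 to a member containing $X\to B$. This gives a set that m-separates $Y$ and $B$ and contains $X$ as well as $\mathbf Q$. But the barrier followed by $A\leftrightarrow X\leftrightarrow B$ is active in $\mathcal H$ given that set. $\square$

For dropping a non-invariant arrowhead, it is enough to inspect triangles.

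**Lemma 4.** *Let $A\leftrightarrow B$ be in a member $\mathcal H$, with $A\rightsquigarrow B$. Suppose $\mathcal H$ has no vertex $R$ with $B\leftrightarrow R\to A$ or with $B\to R\leftrightarrow A$. Then changing the edge to $A\to B$ is legitimate.*

**Proof:** By (P2), every parent or spouse $R\ne B$ of $A$ is adjacent to $B$. If $R$ is a parent, Definition 1 excludes $B\to R$ and the hypothesis excludes $B\leftrightarrow R$. If $R$ is a spouse, the hypothesis excludes $B\to R$.

Suppose $\langle Y,Q_1,\dots,Q_r,A,B\rangle$ is discriminating for $A$. As $A$ is not an ancestor of $B$, we have $Q_r\leftrightarrow A\leftrightarrow B$. The part of the path from $Y$ to $Q_r$ is a barrier for $Q_r\to B$, which contradicts Lemma 3(ii). So Proposition 4(b) applies. $\square$

### 2.3 THE MAIN RESULT

Fix a target member $\mathcal G'$ and a topological order $<$ of $\mathcal G'$. As in Chickering (2002), we work backwards from the sinks of the target.

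Let $\mathcal H$ be any member. A directed edge is **missing** if it is in $\mathcal G'$ but not in $\mathcal H$. It is **surplus** if it is in $\mathcal H$ but not in $\mathcal G'$. If there is a missing edge, let $X(\mathcal H)$ be the last vertex into which such an edge points, and put
$$\mathbf L(\mathcal H)=\{V: V\ge X(\mathcal H)\}.$$
If no edge is missing, let $\mathbf L(\mathcal H)$ be the set of all vertices.

**Lemma 5.** *If $\mathcal H\ne\mathcal G'$, then $\mathcal H$ admits a legitimate change of one of three kinds:*

*(m1) adding an arrowhead $[A,B]$ that $\mathcal G'$ has, where $A\in\mathbf L(\mathcal H)$ or the edge is reversible;*

*(m2) dropping an arrowhead that $\mathcal G'$ does not have;*

*(m3) dropping an arrowhead $[P,X]$ that $\mathcal G'$ has, where $X=X(\mathcal H)$, $P<X$, the edge is not reversible, and some surplus edge leaves $P$.*

**Proof:** Write $\mathbf L=\mathbf L(\mathcal H)$.

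*Case 1: some surplus edge $A\to B$ has $A\in\mathbf L$.* Then $A$ is not an ancestor of $B$ in $\mathcal G'$. Lemma 1(i) gives a lone surplus edge $C\to D$ with $C\ge A$, so $C\in\mathbf L$.

Suppose this edge has a barrier, beginning with $Y\mathbin{*\!\!\to}Q_1$. By Lemma 3(i) with $\mathcal K=\mathcal G'$, the edge $Q_1\to Y$ is missing and $Y>C$. This contradicts the definition of $\mathbf L$. By Lemma 2, adding the arrowhead $[C,D]$ is a legitimate change of kind (m1).

*Case 2: no surplus edge starts in $\mathbf L$.* Some edge is then missing, since $\mathcal H\neq\mathcal G'$. Moreover, every directed edge of $\mathcal H$ that starts in $\mathbf L$ is in $\mathcal G'$. So $\mathbf L$ is closed under taking descendants in $\mathcal H$.

Put $X=X(\mathcal H)$, and let $Q\to X$ be missing. Then $Q\notin\mathbf L$, so no ancestor of $Q$ in $\mathcal H$ is in $\mathbf L$. In particular, $\mathcal H$ contains $Q\leftrightarrow X$. In $\mathcal H$, consider the ancestors of $Q$ that are spouses of $X$. Choose one, $P$, that has no proper ancestor among them. Then $P<X$, and $P\rightsquigarrow X$ by Proposition 3.

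We claim that dropping the arrowhead $[P,X]$ is legitimate. The choice of $P$ excludes $X\leftrightarrow R\to P$. By Lemma 4, it remains to exclude $X\to R\leftrightarrow P$. If $\mathcal H$ contains this configuration, then $X\to R$ is in $\mathcal G'$, so $R>X>Q$. There are two possibilities.

- If $Q$ is adjacent to $R$, then $Q\to R$ is in $\mathcal G'$. It is not missing, as $R>X$. So $P$ is an ancestor of its spouse $R$ in $\mathcal H$, which is impossible.
- If $Q$ is not adjacent to $R$, then $Q\leftrightarrow X$ is a barrier for $X\to R$. But $X\leftrightarrow P\leftrightarrow R$, and $P\rightsquigarrow R$ by Proposition 3. This contradicts Lemma 3(ii).

The claim follows. If $\mathcal G'$ contains $P\to X$, the change is of kind (m2).

Otherwise $P$ is not an ancestor of $Q$ in $\mathcal G'$. By Lemma 1(ii), some surplus edge leaves $P$. If the edge between $P$ and $X$ is not reversible, the change is of kind (m3).

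Finally, suppose this edge is reversible, so that $X\rightsquigarrow P$. We then make a different change. Take a longest directed path from $P$ to $Q$ in $\mathcal H$. We show, going backwards from $Q$, that all its vertices are spouses of $X$ in $\mathcal H$. Let $R\to R'$ be on the path, with $R'\leftrightarrow X$. Proposition 3 gives $R'\rightsquigarrow X$, so $R$ is adjacent to $X$ by (P2). The edge is not $X\to R$, because $R\notin\mathbf L$. It is not $R\to X$, because $P$ is not an ancestor of $X$. Hence $R\leftrightarrow X$.

By Lemma 1(i), the path contains a lone surplus edge $C\to D$. We have $C\leftrightarrow X\leftrightarrow D$, and $X\rightsquigarrow P$ yields $X\rightsquigarrow D$ by Proposition 3. By Lemma 3(ii) the edge has no barrier, so adding the arrowhead $[C,D]$ is legitimate. Proposition 3 also gives $D\rightsquigarrow X\rightsquigarrow C$, and hence $D\rightsquigarrow C$. The edge is therefore reversible, and the change is of kind (m1). $\square$

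**Theorem 1.** *Let $\mathcal G$ and $\mathcal G'$ be DMAGs, and let $<$ be any topological order of $\mathcal G'$. The two are Markov equivalent if and only if there is a transformation from $\mathcal G$ to $\mathcal G'$ with the following properties.*

1. *Each mark on which $\mathcal G$ and $\mathcal G'$ differ is changed exactly once.*
2. *Every other mark either is never changed or is a **detour**: an arrowhead that is dropped once and restored once.*
3. *Every detour $[P,X]$ satisfies three conditions:*

   *(a) $P\leftrightarrow X$ is in both $\mathcal G$ and $\mathcal G'$, and its arrowhead at $X$ is invariant;*

   *(b) some child of $P$ in $\mathcal G$ is not its child in $\mathcal G'$, and some parent of $X$ in $\mathcal G'$ is not its parent in $\mathcal G$;*

   *(c) $P<X$.*

**Proof:** Legitimate changes preserve equivalence, which gives one direction. For the other, start from $\mathcal G$ and apply Lemma 5 as long as the current graph $\mathcal H$ differs from $\mathcal G'$.

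None of the three kinds of change destroys a directed edge of $\mathcal G'$. So the set of missing edges can only shrink, and $\mathbf L(\mathcal H)$ can only grow.

A mark that is a tail in $\mathcal G'$ can be changed only by (m2), and so at most once. A mark $[P,X]$ that is an arrowhead in $\mathcal G'$ can be changed only by (m1) and (m3). On such a mark, (m3) never follows (m1). Indeed, (m3) requires a non-reversible edge and $P\notin\mathbf L(\mathcal H)$, whereas an earlier (m1) on a non-reversible edge required $P$ to be in $\mathbf L$ already.

Each mark is therefore changed at most twice, so the process stops, necessarily at $\mathcal G'$. Properties 1 and 2 follow, and the detours are exactly the marks changed by (m3).

Let $[P,X]$ be a detour. Condition (c) is part of (m3). After the change we have $P\to X$. Since the edge is not reversible, no member contains $X\to P$, which gives (a).

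For (b), a missing edge points into $X$ when the change is made, and that edge was missing from $\mathcal G$ as well. Now consider the first change of kind (m3) that drops an arrowhead at $P$. Just before it, some surplus edge leaves $P$. Such an edge can be created only by an (m3) change at $P$, so it was already in $\mathcal G$. $\square$

Theorem 1 contains Theorem 3 of Zhang and Spirtes (2005). It also contains their two detour-free cases. If one graph has all the arrowheads of the other, (b) rules out detours. If all bi-directed edges are invariant, (a) does.

**Theorem 2.** *Any two Markov equivalent DMAGs satisfy*
$$\delta\le\min\left\{(\omega-1)d,\ \ d+\frac{d^2}{2},\ \ 2m\right\}.$$

**Proof:** We may assume $d>0$. Let $s$ be the number of directed edges of $\mathcal G$ that are not in $\mathcal G'$, and define $s'$ symmetrically. Then $d=s+s'$. Transformations can be run backwards, so we may assume $s\le d/2$.

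The transformation of Theorem 1 has length $d+2q$, where $q$ is the number of detours. By (a), it changes no edge more than twice, so $\delta\le2m$. By (b), a detour $[P,X]$ has at most $s$ choices of $P$ and at most $s'$ choices of $X$. Thus $q\le ss'\le d^2/4$.

Now fix a vertex $P$ with detours $[P,X_1],\dots,[P,X_r]$. Let $P\to B$ be in $\mathcal G$ but not in $\mathcal G'$. By (a), $B$ is none of the $X_i$. The marks $[P,B],[P,X_1],\dots,[P,X_r]$ are all non-invariant arrowheads of $\mathcal G'$. By (P2), the vertices $P,B,X_1,\dots,X_r$ are pairwise adjacent, so $r\le\omega-2$. Hence
$$\delta\le d+2s(\omega-2)\le(\omega-1)d.\qquad\square$$

The freedom to choose the order lets us preserve background knowledge along the way.

**Corollary 1.** *Prescribe any set of tails, any set of marks on reversible edges, and any set of arrowheads at a single vertex $V$. Any two members that have the prescribed marks are connected by a transformation that never changes those marks and changes no edge more than twice.*

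**Proof:** Choose a topological order of $\mathcal G'$ in which the descendants of $V$ come last. All spouses of $V$ then precede $V$, so (c) excludes detours at $V$. Tails are never detours, and (a) excludes reversible edges. $\square$

### 2.4 UNAVOIDABLE DETOURS

We now construct pairs for which $\delta$ can be computed exactly. Arrowheads in these graphs are forced by combining unshielded non-colliders with the ancestral property. Wang and Zhou (2026) use similar devices for a different question, whether given marks can occur together in a member.

Let $\Gamma$ be a directed graph on $\{1,\dots,t\}$ with arc set $E$ and no loops. A **feedback vertex set** is a set of vertices meeting every directed cycle of $\Gamma$. Let $\tau$ be the least size of such a set. Fix integers $N\ge2$ and $k\ge1$.

For each $j$, take a set $\mathbf U_j$ of $N$ vertices, two vertices $A_j,B_j$, and a set $\mathbf W_j$ of $k$ vertices. For each arc $(i,j)$, take a vertex $C_{ij}$. Let $\mathcal D$ be the DAG with exactly the following edges:

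- each vertex of $\mathbf U_j$ is a parent of $A_j$ and $B_j$;
- each vertex of $\mathbf U_j\cup\{A_j,B_j\}$ is a parent of each vertex of $\mathbf W_j$;
- the vertices of $\mathbf W_j$ are pairwise adjacent, with edges directed along a fixed linear order;
- for each arc $(i,j)$, we have $A_i\to C_{ij}\leftarrow B_j$, and each of $A_i,B_j,C_{ij}$ is a parent of each vertex of $\mathbf W_i\cup\mathbf W_j$.

The graphs $\mathcal G$ and $\mathcal G'$ agree with $\mathcal D$ except as shown in Table 1.

| Edge of $\mathcal D$ | In $\mathcal G$ | In $\mathcal G'$ |
|---|:-:|:-:|
| $U\to W$ | $\leftrightarrow$ | $\leftrightarrow$ |
| $U\to B_j$, $\ A_j\to W$, and $C_{jl}\to W$ for $(j,l)\in E$ | $\leftrightarrow$ | $\to$ |
| $U\to A_j$, $\ B_j\to W$, and $C_{ij}\to W$ for $(i,j)\in E$ | $\to$ | $\leftrightarrow$ |

Table 1: The modified edges, for every $j$, every $U\in\mathbf U_j$ and every $W\in\mathbf W_j$.

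Counting the edges in the last two rows gives
$$d=2t(N+k)+2k|E|.$$
A clique contains at most one of the $U$'s and $C$'s, at most one of the $A$'s and $B$'s, and vertices of at most one $\mathbf W_j$. It follows that $\omega=k+2$.

**Lemma 6.** *$\mathcal G$ and $\mathcal G'$ are DMAGs Markov equivalent to $\mathcal D$.*

**Proof:** Reversing the arcs of $\Gamma$ and exchanging the $A$'s with the $B$'s exchanges the two constructions. So it suffices to treat $\mathcal G$.

The directed edges of $\mathcal G$ are edges of $\mathcal D$. Each bi-directed edge replaces an edge from $\mathbf S_j$ to $\mathbf T_j$ for some $j$, where
$$\mathbf S_j=\mathbf U_j\cup\{A_j\}\cup\{C_{jl}:(j,l)\in E\},\qquad \mathbf T_j=\{B_j\}\cup\mathbf W_j.$$
In $\mathcal G$, the set $\mathbf S_j\cup\bigcup_{l\ne j}\mathbf W_l$ is closed under taking children and is disjoint from $\mathbf T_j$. Hence $\mathcal G$ is ancestral.

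Starting from $\mathcal D$, we add the remaining arrowheads of $\mathcal G$ one at a time. Suppose the current DMAG $\mathcal H$ is not yet $\mathcal G$. By Lemma 1(i), it has a lone edge $S\to T$ that is not in $\mathcal G$, with $S\in\mathbf S_j$ and $T\in\mathbf T_j$ for some $j$. Suppose this edge has a barrier, beginning with $Y\mathbin{*\!\!\to}Q_1$.

If $T=B_j$, then $Q_1\in\mathbf U_j$. So $Y\in\mathbf T_j$, and $Y$ is equal or adjacent to $T$.

If $T\in\mathbf W_j$, note that no bi-directed edge leaves $\mathbf S_j\cup\mathbf T_j$. So $Y$ belongs to this set or is a parent in $\mathcal D$ of one of its vertices. By construction, every such vertex is equal or adjacent to $T$.

Both cases contradict Definition 4. By Lemma 2 the arrowhead $[S,T]$ can be added legitimately, and induction completes the proof. $\square$

**Theorem 3.** *For this pair of DMAGs, $\delta=d+2Nk\tau$. The minimum is attained by the transformation of Theorem 1 for a suitable order.*

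**Proof:** We first record three properties of every member of the class.

- **(f1)** Each $U\in\mathbf U_j$ is a parent of $A_j$ or of $B_j$. This is because $\langle A_j,U,B_j\rangle$ is an unshielded non-collider in $\mathcal D$.
- **(f2)** For each arc $(i,j)$, we have $A_i\to C_{ij}\leftarrow B_j$. Indeed, two vertices $U,U'\in\mathbf U_i$ form an unshielded collider at $A_i$, while $\langle U,A_i,C_{ij}\rangle$ is an unshielded non-collider. The same argument applies to $B_j$.
- **(f3)** For each arc $(i,j)$, each $W\in\mathbf W_i$ and each $W'\in\mathbf W_j$, at most one of $[C_{ij},W]$ and $[C_{ij},W']$ is an arrowhead. This is because $\langle W,C_{ij},W'\rangle$ is an unshielded non-collider.

*Lower bound.* Take any transformation from $\mathcal G$ to $\mathcal G'$. Call $j$ **intact** if some edge $U_j\leftrightarrow W_j$, with $U_j\in\mathbf U_j$ and $W_j\in\mathbf W_j$, is never changed. Fix one such edge for each intact $j$.

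Suppose $\Gamma$ has a directed cycle of $r$ intact vertices. Consider the $2r$ marks
$$[C_{ij},W_i]\quad\text{and}\quad[C_{ij},W_j],\qquad (i,j)\text{ an arc of the cycle}.$$
By (f3), at most $r$ of them are arrowheads at any time.

Now let $(i,j)$ and $(j,l)$ be consecutive arcs of the cycle. By (f1) and (f2), $U_j$ is always an ancestor of $C_{ij}$ or of $C_{jl}$. It is never an ancestor of its spouse $W_j$. So at least one of $[C_{ij},W_j]$ and $[C_{jl},W_j]$ is an arrowhead. Summing over $j$, at least $r$ of the marks are arrowheads at any time.

The number of arrowheads among these marks is therefore constant. Since marks change one at a time, none of them ever changes. Yet each of them differs between $\mathcal G$ and $\mathcal G'$, a contradiction.

Thus the vertices that are not intact form a feedback vertex set. For each of them, all $Nk$ edges between $\mathbf U_j$ and $\mathbf W_j$ are changed. These edges are the same in $\mathcal G$ and $\mathcal G'$, so each is changed at least twice. The length is therefore at least $d+2Nk\tau$.

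*Upper bound.* Let $F$ be a feedback vertex set of size $\tau$. To the directed edges of $\mathcal G'$, adjoin auxiliary arcs from every vertex of $\mathbf W_j$ to every vertex of $\mathbf U_j$, for each $j\notin F$. In $\mathcal G'$, a directed path from $\mathbf U_j$ to $\mathbf W_i$ exists only if $(i,j)\in E$. A directed cycle in the enlarged graph would therefore yield a directed cycle of $\Gamma$ avoiding $F$.

Hence $\mathcal G'$ has a topological order in which $\mathbf W_j$ precedes $\mathbf U_j$ for every $j\notin F$. Apply Theorem 1 with this order. By (a), every detour lies on an edge $U\leftrightarrow W$ with $U\in\mathbf U_j$ and $W\in\mathbf W_j$. It must be the mark $[U,W]$, because the opposite mark of a detour is invariant and $[U,W]$ is not. By (c), $j\in F$. So there are at most $Nk\tau$ detours. $\square$

For an illustration, let $\Gamma$ be a directed 2-cycle, with $N=2$ and $k=1$. The graphs have twelve vertices, $d=16$ and $\delta=20$. This refutes the conjecture of Zhang and Spirtes. The proof also shows that no transformation preserves both an arrowhead $[U_1,W_1]$ and an arrowhead $[U_2,W_2]$. So Corollary 1 does not extend to arrowheads at two vertices.

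The same example refutes Conjecture 1 of Tian (2005), since no mark on a differing edge can be legitimately changed in $\mathcal G$:

- On these edges, the arrowheads present in $\mathcal D$ all belong to unshielded colliders.
- The marks at the $C$'s are fixed by the counting argument above.
- Adding the arrowhead $[U,A_j]$ violates (f1).
- Dropping $[U,B_j]$ or $[A_j,W_j]$, or adding $[B_j,W_j]$, makes some vertex an ancestor of its spouse $W_j$.

**Corollary 2.** *The bounds of Theorem 2 are sharp in the following senses.*

*(i) For every $\omega\ge2$, the supremum of $\delta/d$ over pairs of distinct equivalent DMAGs with clique size $\omega$ is exactly $\omega-1$.*

*(ii) For every positive multiple $d$ of $16$, some pair has $\delta=d+d^2/64$.*

*(iii) For every $\varepsilon>0$, some pair has $0<d\le\varepsilon m$ and $\delta\ge(2-\varepsilon)m$.*

**Proof:** For $\omega=2$, Theorem 2 gives $\delta=d$. Next let $\Gamma$ have all $t(t-1)$ arcs, so that $\tau=t-1$. With $t$ and $k$ fixed, $m=tN(k+2)+O(1)$. Hence, as $N\to\infty$,
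$$\frac{\delta}{d}\to1+k\,\frac{t-1}{t},\qquad \frac dm\to\frac{2}{k+2}.$$
Letting $t\to\infty$ proves (i), since $\omega=k+2$. Taking both $t$ and $k$ large proves (iii). For (ii), use a 2-cycle with $N=2k$. Then $d=16k$ and $\delta-d=4k^2$. $\square$

**Corollary 3.** *Given two Markov equivalent DMAGs and an integer $\ell$, deciding whether $\delta\le\ell$ is NP-complete, even when $\omega=3$.*

**Proof:** A shortest transformation has at most $2m$ steps, and the legitimacy of each can be checked in polynomial time (Tian 2005). So the problem is in NP. With $N=2$ and $k=1$, the construction has polynomial size and gives $\delta=d+4\tau$. Deciding whether $\tau$ is at most a given integer is NP-complete (Karp 1972). $\square$

## 3 Conclusion

Equivalent DMAGs can always be connected while changing every differing mark once and leaving every shared directed edge alone. In contrast to DAGs, some shared edges may have to be changed and then restored. The worst-case ratio of changes to differences is exactly $\omega-1$. Thus the no-detour conjecture holds for triangle-free graphs and fails for every larger clique size.

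Theorem 3 also bears on approximation. Taking $N=k=2t+|E|$ gives $d=2Nk$ and $\delta=d(1+\tau)$. By the lower-bound argument, a transformation of length at most $\alpha\delta$ then yields a feedback vertex set of size at most $2\alpha\tau$ whenever $\tau\ge1$. A recent preprint (OpenAI 2026) reports that approximating directed feedback vertex set within any constant factor is NP-hard. Granting that result, the same holds for shortest transformations when $\omega$ is unbounded.

Two questions remain open. The best constant $c$ in the bound $\delta\le d+cd^2$ lies between $1/64$ and $1/2$, and we have not determined it. We also do not know the complexity of deciding whether a given pair has $\delta=d$. Finally, our results concern directed MAGs only. With undirected edges, equivalent MAGs need not be connected by single mark changes through MAGs at all (Zhang and Spirtes 2005).
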